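# Sparsity Guarantees for Regression: $2d$ Support Vectors Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many support vectors are needed for consistent regression under the assumptions used for $\mathcal H$-consistency bounds: bounded labels and a symmetric conditional distribution, which is unknown and may vary arbitrarily with the input. For realizable linear hypothesis sets in dimension $d$, the answer is exactly $2d$. With fewer support vectors, the worst-case squared loss estimation error stays bounded away from zero at every sample size $m$. With $2d$, it can be made of order $1/\log^2 m$, uniformly over all distributions. More generally, for fixed $d$ and every budget $2d\le k\le m$, the minimax error is of order $1/(k\log^2(em/k))$. Once $k$ exceeds a polynomial in $d$ and $\log\log m$, it is $d/(k\log^2(em/k))$ up to absolute constants. We also prove two negative results: a bounded number of support vectors does not suffice without symmetry, nor for the class of intervals.

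## 1 Introduction

One reason for training with a surrogate of the squared loss is sparsity. Support vector regression (SVR) ignores every point inside a tube around its solution, so that the predictor depends only on the remaining points, the support vectors (Vapnik, 2000). The goal, however, is still a small squared loss. How many support vectors does that goal require?

Mao, Mohri and Zhong (2024) studied regression surrogates for bounded symmetric distributions with conditional mean $\mu$. They showed that the $\epsilon$-insensitive loss is not $\mathcal H$-consistent with respect to the squared loss. For the squared $\epsilon$-insensitive loss, they gave an $\mathcal H$-consistency bound with constant $1/(2p_{\min}(\epsilon))$, where $p_{\min}(\epsilon)=\inf_x\mathbb P(\mu(x)-y\ge\epsilon\mid x)$. They also showed that consistency can fail when $p_{\min}(\epsilon)=0$.

By symmetry, a point falls outside the open $\epsilon$-tube around $\mu$ with probability at least $2p_{\min}(\epsilon)$. Their guarantee thus concerns solutions that keep a positive fraction of the sample. Subsampling $k$ points gives an error of order $d/k$ for linear predictors, which does not improve with the sample size $m$. Both facts suggest that consistency requires a growing number of support vectors.

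We show that it does not. Let $\mathfrak M_d(m,k)$ be the minimax estimation error of algorithms with $k$ support vectors, for symmetric distributions with labels in $[-1,1]$ and a linear conditional mean. For each fixed $d$ and all integers $k\le m$, we prove that

$$
\mathfrak M_d(m,k)\asymp
\begin{cases}
1, & k<2d,\\[2pt]
\dfrac{1}{k\log^2(em/k)}, & k\ge 2d.
\end{cases}
$$

We need no mass condition, density, homoscedasticity or non-degeneracy of the inputs.

We first give two general tools (Section 3). We then prove matching upper and lower bounds, with the sharp dependence on $d$ for larger budgets (Section 4). The optimal algorithms use tubes whose width is drawn at random for each point. Finally, we examine the role of symmetry and of the hypothesis set (Section 5).

**Previous work.** Steinwart and Christmann (2008) analyzed the asymptotic fraction of support vectors of SVR and described a trade-off between sparsity and accuracy. Bartlett and Tewari (2007) established a related trade-off in classification. These results concern particular families of losses and a number of support vectors proportional to $m$.

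Our algorithms are stable compression schemes (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). Our definition is a randomized, indexed form of the preference and non-associativity properties of Campi and Garatti (2023). That literature bounds generalization in terms of the compression size, whereas we ask which accuracy a given size permits. Attias et al. (2024) gave $\alpha$-approximate compression schemes of size $O(d\log(1/\alpha))$ for least squares. Those schemes encode a predictor fitted to the whole sample, and the discarded points still influence it.

Several ingredients of our proofs have precedents:

- Selecting points by their residuals appears in online censoring (Berberidis et al., 2016). Label-dependent acceptance that leads to a logistic model is the idea of local case-control sampling (Fithian and Hastie, 2014).
- Estimating a sum from a randomly perturbed maximum is a standard sketching device (Cohen, 1997).
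- The orthogonality argument in Theorem 1 is akin to that of O'Donnell and Servedio (2007) for decision trees, and to the variance identity of Last and Molchanov (2025).
- Theorem 2 uses the duality between minimum-volume ellipsoids and optimal designs (Todd, 2016).

We are not aware of an earlier distribution-free consistency guarantee with boundedly many support vectors in this setting.

## 2 Preliminaries

**Bounded symmetric regression.** Let $\mathcal X=[-1,1]^d$, $\mathcal Z=\mathcal X\times[-1,1]$ and $\mathcal H=\{x\mapsto w\cdot x:\|w\|_\infty\le1\}$. Let $\mathcal P$ be the set of distributions on $\mathcal Z$ that are

- *realizable*: $\mu(x)=\mathbb E[y\mid x]$ belongs to $\mathcal H$;
- *symmetric*: $y$ and $2\mu(x)-y$ have the same law given $x$.

These conditions imply $|\mu(x)|\le1$ and $|y-\mu(x)|\le1$ almost surely. If labels and weights are bounded by $B$ instead of $1$, all errors are multiplied by $B^2$.

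This setting covers every bounded linear hypothesis set on a compact set spanning $\mathbb R^d$. Indeed, take as a basis $d$ inputs of maximal absolute determinant. All coordinates then lie in $[-1,1]$ by Cramer's rule.

The estimation error of a predictor $h$, not necessarily in $\mathcal H$, is

$$
\mathcal E_{\ell_2}(h)-\mathcal E^*_{\ell_2}(\mathcal H)=\mathbb E_x\big[(h(x)-\mu(x))^2\big].
$$

**Support vector algorithms.** We write $\bot$ for a deleted point and let $\bar{\mathcal Z}=\mathcal Z\cup\{\bot\}$. All maps are assumed measurable.

**Definition.** A *support vector algorithm* maps a random seed and a sample $S=(z_1,\dots,z_m)\in\bar{\mathcal Z}^m$ to a predictor $h$ and to *tubes* $U_1,\dots,U_m\subseteq\bar{\mathcal Z}$, each containing $\bot$. Its *support vectors* are the points with indices in $T=\{i:z_i\notin U_i\}$. For each seed, the output $(h,U_1,\dots,U_m)$ must be the same on every sample $S'$ with $z_i'=z_i$ for $i\in T$ and $z'_i\in U_i$ for $i\notin T$.

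In words, points inside their tubes can be deleted, inserted or moved without effect. SVR with a strictly convex regularizer satisfies the definition for both $\epsilon$-insensitive losses, with $U_i=\{(x,y):|y-h(x)|<\epsilon\}\cup\{\bot\}$. We use three other examples.

1. *Subsampling* keeps the first $k$ points. With the estimator of Forster and Warmuth (2002), its expected estimation error is $O(d/k)$ for all distributions with labels in $[-1,1]$.
2. *Maximization* keeps the eligible point of highest priority, if there is one, breaking ties by index. Eligibility and priority depend on the point, its index and the seed. The winner has tube $\{\bot\}$. Every other tube consists of $\bot$ and the points that would not win at that index.
3. *Composition* runs such algorithms successively on disjoint blocks of the sample. Each may depend on the support vectors of the earlier ones.

**Minimax error.** For integers $1\le k\le m$, define

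$$
\mathfrak M_d(m,k)=\inf\ \sup_{\mathcal D\in\mathcal P}\ \mathbb E\big[\mathcal E_{\ell_2}(h)-\mathcal E^*_{\ell_2}(\mathcal H)\big],\qquad L=\log(em/k).
$$

The expectation is over the seed and $S\sim\mathcal D^m$. The infimum is over support vector algorithms with $\mathbb E|T|\le k$ for all $\mathcal D\in\mathcal P$. Our algorithms satisfy $|T|\le k$ almost surely.

## 3 General theorems

The first theorem bounds the correlation between the output and a sum over the whole sample. Applied to a score function, it limits the information that the output can carry.

**Theorem 1 (Information bound).** *Let $z_1,\dots,z_m$ be i.i.d. Let $s\colon\mathcal Z\to\mathbb R^d$ satisfy $\mathbb E s=0$ and $\|s(z)\|^2\le b+r(z)$, where $b\geq0$ is a constant and $r\ge0$ is integrable. Then, for any bounded $\mathbb R^d$-valued function $\Psi$ of the output of a support vector algorithm,*

$$
\Big(\mathbb E\Big[\Psi\cdot\sum_{i=1}^m s(z_i)\Big]\Big)^2\le 2\,\mathbb E\|\Psi\|^2\,\big(b\,\mathbb E|T|+m\,\mathbb E r\big).
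$$

The second theorem selects a few informative points from a set of candidates whose distribution is biased in an unknown way. Let $(x_i,\chi_i)_{i\le n}$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, and call $i$ a *candidate* if $\chi_i=1$. Fix $0<\theta\le1/4$, and draw independent thresholds $\theta_i$ uniformly from $[\theta,2\theta]$.

Let $F$ be the span of the candidate inputs. Let $A$ be the positive definite operator on $F$ that minimizes

$$
-\log\det A+\sum_{i:\,\chi_i=1}\max\{x_i^\top Ax_i-\theta_i,\,0\}.\tag{1}
$$

Set $q(x)=x^\top Ax$ on $F$ and $q(x)=\infty$ elsewhere. Select $T=\{i:\chi_i=1,\ q(x_i)\ge\theta_i\}$, and let $V=\sum_{i\in T}x_ix_i^\top$.

**Theorem 2 (Ellipsoidal selection).**

*(a) Deleting unselected candidates, or inserting candidates with $q(x_i)<\theta_i$, changes neither $q$ nor $T$.*

*(b) Almost surely $|T|\le d/\theta+d^2$. Moreover, $V$ is invertible on $F$, and $x^\top V^{-1}x\le q(x)$ on $F$.*

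*(c) Suppose that $\mathbb P(\chi=1\mid x)\ge\rho>0$ on a set $G$. Then, for an independent input $x$,*

$$
\mathbb E\big[\min\{1,q(x)\}\,1_{x\in G,\ q(x)>4\theta}\big]\le\frac{2d}{\rho(n+1)}.
$$

Both proofs are in Appendix A.

## 4 Support vector bounds for regression

### 4.1 The threshold $2d$

**Theorem 3.** *There is a constant $C_d$, depending only on $d$, such that for $2d\le k\le m$,*

$$
\mathfrak M_d(m,k)\le C_d\Big(\frac1{kL^2}+\frac1{L^{5/2}}\Big).
$$

*In particular, $2d$ support vectors suffice for an error $O_d(1/\log^2m)$.*

The proof is in Appendix B.1. To see the idea, take $d=1$ and $x\equiv1$. The midrange of the labels has two support vectors. It is not uniformly consistent, since the noise may put mass $1/m$ on each of $\pm1$.

Now let the $\gamma_i$ be independent standard exponential variables, and let $\lambda$ be a small multiple of $\log m$. Then $\max_i(\pm y_i+\gamma_i/\lambda)$ is typically within $O(1/\lambda)$ of $\lambda^{-1}\log(m\,\mathbb Ee^{\pm\lambda y})$. Symmetry gives $\mathbb Ee^{\lambda y}=e^{2\lambda\mu}\,\mathbb Ee^{-\lambda y}$. Half the difference of the two maxima therefore estimates $\mu$, whatever the noise.

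In dimension $d$, we make this measurement at $d$ locations. The main difficulty is to choose the locations without spending further support vectors or biasing the maxima.

The next result shows that $2d$ cannot be lowered.

**Theorem 4.** *For $k<2d$ and every $m$, $\ \mathfrak M_d(m,k)\ge\frac1{12}\big(1-\frac k{2d}\big)^3$.*

The proof, in Appendix B.2, uses only invariance under deletion. It thus applies to every stable compression scheme.

### 4.2 Larger budgets

**Theorem 5.** *There is an absolute constant $C$ such that, if $(d\log(eL))^4\le k\le m$, then*

$$
\mathfrak M_d(m,k)\le\frac{Cd}{kL^2}.
$$

The proof is in Appendix B.3. Given a preliminary predictor $h$, each point receives a random sign $\sigma_i$ and a random width $\epsilon_i=2-\gamma_i/\lambda$. It becomes a candidate if $\sigma_i(y_i-h(x_i))>\epsilon_i$. By symmetry, the sign of a candidate has conditional mean exactly $\tanh(\lambda(\mu(x_i)-h(x_i)))$. The unknown noise affects only where the candidates fall, and Theorem 2 controls that effect.

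**Theorem 6.** *For $d\le k\le m$, $\ \mathfrak M_d(m,k)\ge\dfrac{d}{600\,kL^2}$.*

The proof, in Appendix B.4, applies Theorem 1 to a noise density whose score is $O(L)$ except very near the ends of its support.

### 4.3 Minimax error

**Corollary 7.** *There is a constant $C'_d$, depending only on $d$, such that for all $2d\le k\le m$,*

$$
\frac{d}{600\,k\log^2(em/k)}\le\mathfrak M_d(m,k)\le\frac{C'_d}{k\log^2(em/k)}.
$$

*Proof.* The lower bound is Theorem 6. Theorem 3 gives the upper bound if $k\le\sqrt L$, and Theorem 5 gives it if $k\ge(d\log(eL))^4$. Otherwise $\sqrt L<(d\log(eL))^4$, so $L$ is bounded in terms of $d$ and subsampling suffices. ∎

## 5 Role of the assumptions

In both cases below, the minimax error is defined as in Section 2, for the modified family of distributions.

**Theorem 8.** *The following bounds hold for every sample size.*

*(a) If symmetry is dropped from the definition of $\mathcal P$, the minimax error with $k\ge d$ support vectors is at least $d/(96k)$.*

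*(b) Keep symmetry, but replace $\mathcal H$ with a set containing $0$ and the indicator functions of $2k$ distinct points. Then the minimax error with $k$ support vectors is at least $1/(16k)$.*

The proof is in Appendix C. By (a), subsampling is optimal for general mean-zero noise, so the factor $\log^2(em/k)$ is precisely the gain from symmetry. Part (b) applies to indicators of intervals for every $k$. Finite pseudo-dimension is therefore not enough for consistency with boundedly many support vectors.

## 6 Conclusion

For linear regression with bounded symmetric noise, uniform consistency requires exactly $2d$ support vectors. Beyond that threshold, in fixed dimension, $k$ support vectors give the minimax accuracy of $k\log^2(em/k)$ ordinary observations. The sharp dependence on $d$ remains open for $2d\le k<(d\log(eL))^4$, where our constant is exponential in $d$. Our algorithms are randomized and may return predictors outside $\mathcal H$. We do not know whether deterministic algorithms attain the same bounds.

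## A Proofs of general theorems

### A.1 Proof of Theorem 1

Let $W_i$ be the $i$-th tube returned when $z_i$ is replaced with $\bot$. It does not depend on $z_i$. Applying the definition to the samples with and without $z_i$ gives

$$
i\notin T\iff z_i\in W_i,\quad\text{and in that case the two outputs coincide and }U_i=W_i.\tag{2}
$$

Let $D_i=s(z_i)$ if $i\in T$. Otherwise, let $D_i$ be the conditional mean of $s$ over $U_i$, taken to be zero if that set is null.

Call a random vector *$i$-flat* if, for fixed seed and fixed $(z_j)_{j\ne i}$, it is constant as $z_i$ ranges over $W_i$. For a square-integrable $i$-flat $Y$, integrating over $z_i$ gives $\mathbb E[Y\cdot D_i]=\mathbb E[Y\cdot s(z_i)]$.

By (2), $\Psi$ is $i$-flat. So is $D_j$ for $j\ne i$, since it is a function of $z_j$ and $U_j$. Finally, $s(z_i)$ is $j$-flat. Therefore

$$
\mathbb E\Big[\Psi\cdot\sum_is(z_i)\Big]=\mathbb E\Big[\Psi\cdot\sum_iD_i\Big],\qquad
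\mathbb E[D_i\cdot D_j]=\mathbb E[s(z_i)\cdot D_j]=\mathbb E[s(z_i)\cdot s(z_j)]=0 .
$$

Condition on the seed and on $(z_j)_{j\ne i}$, and let $p=\mathbb P(z_i\notin W_i)$. If $p\le1/2$, then $\mathbb Es=0$ and the Cauchy–Schwarz inequality give

$$
\mathbb E\|D_i\|^2=\mathbb E\big[\|s\|^21_{W_i^c}\big]+\frac{\|\mathbb E[s1_{W_i^c}]\|^2}{1-p}\le2\,\mathbb E\big[\|s\|^21_{W_i^c}\big]\le2(bp+\mathbb Er).
$$

If $p>1/2$, the same bound follows from $\mathbb E\|D_i\|^2\le\mathbb E\|s\|^2\le b+\mathbb Er$. Removing the conditioning and summing over $i$ gives $\mathbb E\|\sum_iD_i\|^2\le2(b\,\mathbb E|T|+m\,\mathbb Er)$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Theorem 2

The objective (1) is strictly convex. Since the candidates span $F$, it tends to infinity both at the boundary of the positive definite cone and at infinity. Its unique minimizer is characterized by

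$$
A^{-1}=\sum_{i:\,\chi_i=1}\beta_ix_ix_i^\top,\tag{3}
$$

where $\beta_i\in[0,1]$, $\beta_i=0$ if $q(x_i)<\theta_i$, and $\beta_i=1$ if $q(x_i)>\theta_i$. Multiplying by $A$ and taking traces gives $\sum_i\beta_iq(x_i)=\dim F\le d$.

**(a)** By (3), the selected inputs span $F$. The stated operations therefore preserve both $F$ and (3).

**(b)** By (3), $V\succeq A^{-1}$ on $F$. The trace identity shows that at most $d/\theta$ candidates have $q(x_i)>\theta_i$.

To count the ties, condition on the inputs and fix $d^2+1$ indices. As $M$ ranges over all $d\times d$ matrices, the vectors $(x_i^\top Mx_i)_i$ form a proper subspace of $\mathbb R^{d^2+1}$. The vector $(\theta_i)_i$ almost surely avoids this subspace. Thus at most $d^2$ candidates have $q(x_i)=\theta_i$.

**(c)** Run the selection on $n+1$ points. For a candidate $i$, let $q_i=q(x_i)$, and let $q'_i$ be the corresponding value when $i$ is left out. We claim that

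$$
q_i<1\implies q'_i\le q_i/(1-q_i).\tag{4}
$$

This is clear if $x_i=0$. Otherwise, $A^{-1}-\beta_ix_ix_i^\top$ is positive definite on $F$, so the other candidates still span $F$. Let $A'$ be their solution. The sum in (1) without its $i$-th term has subgradient $A^{-1}-\beta_ix_ix_i^\top$ at $A$ and subgradient $A'^{-1}$ at $A'$. Monotonicity of subgradients gives

$$
\beta_i(q_i'-q_i)\ge\operatorname{tr}(A^{-1}A'+A'^{-1}A-2I)=\sum_j\frac{(\nu_j-1)^2}{\nu_j},
$$

where the $\nu_j$ are the eigenvalues of $A^{-1/2}A'A^{-1/2}$. If $r=q_i'/q_i>1$, the largest eigenvalue is at least $r$. Hence $q_i(r-1)\ge(r-1)^2/r$, which proves (4).

Let $g(t)=\min\{1,t\}1_{t>4\theta}$. If $q_i\le2\theta$, then $g(q'_i)=0$ by (4). If $q_i>2\theta$, then $\beta_i=1$ and $g(q_i')\le2q_i$: this follows from (4) when $q_i\le1/2$ and is trivial otherwise. Thus the sum of $g(q'_i)$ over the candidates is at most $2\sum_i\beta_iq_i\le2d$.

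By exchangeability, $\mathbb E[\chi_{n+1}g(q'_{n+1})]\le2d/(n+1)$. The left-hand side is at least $\rho$ times the expectation in (c). ∎

## B Proofs of support vector bounds

### B.1 Proof of Theorem 3

In this proof, the constants in $O(\cdot)$ depend on $d$. We may assume that $L$ is large in terms of $d$, since otherwise the zero predictor suffices. Let

$$
n=\lfloor m/k\rfloor,\qquad\lambda=\tfrac1{14}\log n\asymp L,\qquad\eta=\lambda^{-2}.
$$

Partition $\mathcal X$ into $N=\lceil\lambda^2\rceil^d$ equal cubes. If $v_c$ is the center of the cube $c$ and $\mu(x)=w\cdot x$, then $|\mu(x)-w\cdot v_c|\le d\eta$ on $c$.

**The algorithm.** One run uses $2d$ blocks of $n$ points, labeled $(j,\pm)$ for $j\le d$. Each point has an independent standard exponential mark $\gamma_i$. Define

$$
M^\pm_{j,c}=\max\big(\{1\}\cup\{\pm y_i+\gamma_i/\lambda:\ i\text{ in block }(j,\pm),\ x_i\in c\}\big).
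$$

Initially all cubes are *alive*. Given the pivots $v_1,\dots,v_{j-1}$, step $j\le d$ proceeds as follows.

1. Let $r_j(c)$ be the distance from $v_c$ to the span of these pivots. Rank the alive cubes with $r_j(c)\ge\eta$ by decreasing $\lfloor\log_2r_j(c)\rfloor$. Break ties with a fresh uniformly random ordering of the cubes.
2. Draw $t_j$ uniformly from $[4,5]$, and call $c$ *active* if $M^+_{j,c}>t_j$. Let $c_j$ be the first active cube in the ranking. If there is none, stop.
3. Set $v_j=v_{c_j}$ and $\hat\mu_j=\frac12(M^+_{j,c_j}-M^-_{j,c_j})$. Kill all cubes with $r_j(c)>2r_j(c_j)$.

For $x\in c$, write the projection of $v_c$ on the span of all the pivots as $\sum_j\alpha_jv_j$. The prediction $h(x)$ is $\sum_j\alpha_j\hat\mu_j$, clipped to $[-2,2]$.

Block $(j,+)$ is processed by a single maximization. Among the points in ranked cubes with $y_i+\gamma_i/\lambda>t_j$, it prefers first the rank of the cube and then the value. Block $(j,-)$ is processed by a single maximization within $c_j$. A run is therefore a support vector algorithm with at most $2d$ support vectors.

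**Step 1: the maxima.** Let $a_c^\pm=\lambda^{-1}\log\big(n\,\mathbb E[e^{\pm\lambda y}1_{x\in c}]\big)$. Symmetry gives $\mathbb E[e^{\lambda y}1_{x\in c}]=\mathbb E[e^{2\lambda\mu(x)}e^{-\lambda y}1_{x\in c}]$. For cubes of positive mass, it follows that

$$
\big|\tfrac12(a_c^+-a_c^-)-w\cdot v_c\big|\le d\eta,\qquad|a_c^+-a_c^-|\le2.\tag{5}
$$

Since $|y|\le1$, we have for every $t\ge1$

$$
\mathbb P(M^\pm_{j,c}\le t)=\big(1-e^{\lambda(a_c^\pm-t)}/n\big)^n.\tag{6}
$$

Consequently, for $u\ge0$,

$$
\mathbb P\big(|M^\pm_{j,c}-\max\{a^\pm_c,1\}|>u/\lambda\big)\le e^{-u}+\exp(-e^u)\le2e^{-u}.\tag{7}
$$

Let $\tau=\log(4dN\lambda^4)/\lambda=O(\log\lambda/\lambda)$, which is less than $1$. Let $\Omega$ be the event that all $2dN$ deviations in (7) are at most $\tau$. Then $\mathbb P(\Omega^c)\le\lambda^{-4}$, and on $\Omega$,

$$
\{c:a^+_c>t_j+\tau\}\subseteq\{c\text{ active at step }j\}\subseteq\{c:a_c^+>t_j-\tau\}.\tag{8}
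$$

On $\Omega$, each pivot cube thus has $a^+>3$ and $a^->1$. By (5), $|\hat\mu_j-w\cdot v_j|\le\tau+d\eta$.

**Step 2: interpolation.** Call a cube *heavy* if its mass is at least $n^{-1/2}$. The other cubes have total mass at most $Ne^{-7\lambda}=O(\lambda^{-4})$.

A heavy cube $c$ has $a_c^+\ge6$, so on $\Omega$ it is active at every step. At step $j$, either $r_j(c)<\eta$ or $c$ is ranked no earlier than $c_j$. In both cases it stays alive. When the run ends, $v_c$ is therefore within $\eta$ of the span of the pivots.

Let $u_j$ be the Gram–Schmidt basis of the pivots, so that $v_j\cdot u_j=r_j(c_j)$. The cube $c$ and all later pivot cubes survive step $j$. Their centers thus have inner product at most $2r_j(c_j)$ with $u_j$ in absolute value. Taking the inner product of $\sum_l\alpha_lv_l$ with $u_j$ gives $|\alpha_j|\le2+2\sum_{l>j}|\alpha_l|$, whence

$$
\sum_j|\alpha_j|\le3^d.\tag{9}
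$$

On $\Omega$, we conclude that $|h-\mu|=O(\tau)$ almost everywhere on heavy cubes, and that no clipping occurs there.

**Step 3: selection bias.** Define an *ideal run* with the same orderings and thresholds, in which "active" means $a_c^+>t_j$. Its pivots are independent of the sample and the marks. Its coefficients $\alpha_j^\circ$ also satisfy (9) on heavy cubes.

Consider the ranking at step $j$ of the ideal run. Call a cube a *record* if its value $a^+_c$ strictly exceeds all earlier values. There are $O(\log\lambda)$ possible values of $\lfloor\log_2r_j(c)\rfloor$. Within each, the random ordering produces at most $1+\log N$ records in expectation. The expected number of records is thus $O(\log^2\lambda)$.

Suppose that $\Omega$ holds and that the two runs first differ at step $j$. By (8), the first ranked cube with $a_c^+>t_j-\tau$ exists and has $a_c^+\le t_j+\tau$. This cube is a record. Since $t_j$ is uniform and independent of the ideal ranking at step $j$,

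$$
\mathbb P(\Omega\text{ holds and the runs differ})=O(\tau\log^2\lambda).\tag{10}
$$

**Step 4: averaging.** For the ideal pivot cube $c$ of step $j$, let

$$
\xi_j=\tfrac12\Big(\max\{M^+_{j,c}-a_c^+,-1\}-\max\{M^-_{j,c}-a_c^-,-1\}\Big).
$$

Here $a_c^+>4$ and $a_c^->2$. By (6), the two terms have the same law given the ideal run. Thus $\xi_j$ has conditional mean zero. By (7), its conditional fourth moment is $O(\lambda^{-4})$.

Set $\xi(x)=\sum_j\alpha^\circ_j\xi_j$ on heavy cubes and $\xi(x)=0$ elsewhere. Then $\mathbb E\xi(x)=0$ and $\mathbb E\xi(x)^4=O(\lambda^{-4})$ for every $x$. We bound the mean square of $R=h-\mu-\xi$ in four parts.

- Cubes that are not heavy contribute $O(\lambda^{-4})$.
- The event $\Omega^c$ contributes $O(\lambda^{-4})$, by $|R|\le3+|\xi|$ and the Cauchy–Schwarz inequality.
- On heavy cubes, if $\Omega$ holds and the runs agree, then $|R|=O(\eta)$ by (5) and (9).
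- On heavy cubes, if $\Omega$ holds and the runs differ, then $|R|=O(\tau)$. By (10), this contributes $O(\tau^3\log^2\lambda)$.

Hence $\mathbb ER(x)^2=O(\lambda^{-3}\log^5\lambda)=O(\lambda^{-5/2})$.

Average $K=\lfloor k/(2d)\rfloor$ independent runs. They use at most $m$ points and $k$ support vectors. The terms $\xi$ are independent and centered, so the error of the average is $O(K^{-1}\lambda^{-2}+\lambda^{-5/2})$. ∎

### B.2 Proof of Theorem 4

Draw $a_{j,1}$ and $a_{j,2}$, for $j\le d$, independently and uniformly from $[-1,1]$. Each sample point has a uniformly random type $(j,l)$ and equals $(e_j,a_{j,l})$. Given these values, the distribution belongs to $\mathcal P$, with $\mu(e_j)=(a_{j,1}+a_{j,2})/2$.

Let $h^{j,l}$ be the predictor obtained after deleting all points of type $(j,l)$. It does not depend on $a_{j,l}$. Given all the other random variables, $\mu(e_j)$ is uniform on an interval of length one. Hence $\mathbb P(|h^{j,l}(e_j)-\mu(e_j)|\le t)\le2t$.

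Let $p_{j,l}$ be the probability that no support vector has type $(j,l)$. On that event $h=h^{j,l}$, so

$$
\mathbb P(|h(e_j)-\mu(e_j)|>t)\ge p_{j,l}-2t.
$$

Since $\mathbb E|T|\le k$, the average of the $p_{j,l}$ is at least $\delta=1-k/(2d)$. Averaging over types, the expected error is at least $\int_0^{\delta/2}2t(\delta-2t)\,dt=\delta^3/12$. ∎

### B.3 Proof of Theorem 5

All constants in this proof are absolute. Subsampling suffices when $L$ is bounded. By the hypothesis, this includes the case of bounded $k$. We thus assume that $L\ge4$ and that $k$ exceeds a large constant.

Let $\lambda_j=\min\{k^{j/30},L/4\}$, so that $\lambda_0=1$. Let $J$ be the least $j\ge1$ with $\lambda_j=L/4$. Then

$$
J\le\log(eL)\le L,\qquad\text{and}\qquad J\ge2\implies k<L^{30}.\tag{11}
$$

**The algorithm.** Use $J+1$ blocks of size $n=\lfloor m/(J+1)\rfloor$. Stage $j\in\{0,\dots,J\}$ applies ellipsoidal selection to the candidates of block $j$, producing $q_j$, $T_j$ and $V_j$. It uses $\theta=4Jd/k$ if $j<J$, and $\theta=4d/k$ if $j=J$. Set $G_0=\mathcal X$ and $G_{j+1}=\{x\in G_j:q_j(x)\le4\theta\}$.

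At stage $0$ every point is a candidate, and $w_1=V_0^{-1}\sum_{i\in T_0}y_ix_i$.

At stage $j\ge1$, each point has an independent uniform sign $\sigma_i$ and an independent standard exponential mark $\gamma_i$. It is a candidate if

$$
x_i\in G_j\quad\text{and}\quad\sigma_i(y_i-w_j\cdot x_i)>2-\gamma_i/\lambda_j.
$$

We then set $w_{j+1}=w_j+\lambda_j^{-1}V_j^{-1}\sum_{i\in T_j}\sigma_ix_i$.

On $G_J$, predict $w_{J+1}\cdot x$ if $q_J(x)\le1$, and $w_J\cdot x$ otherwise. Outside $G_J$, predict $w_1\cdot x$. Clip all predictions to $[-1,1]$.

By Theorem 2(a), this is a support vector algorithm. The tube at index $i$ of block $j$ consists of $\bot$, the non-candidates and the points with $q_j(x)<\theta_i$. By Theorem 2(b), there are at most $k/2+(J+1)d^2\le k$ support vectors.

**Step 1: the law of the candidates.** Write $\mu(x)=w\cdot x$. For $j\geq1$, let $\mathcal I_j$ be the event that

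$$
\lambda_j|(w-w_j)\cdot x|\le k^{-1/6}\quad\text{for all }x\in G_j.
$$

Condition on the earlier stages, assume $\mathcal I_j$, and put $u=\lambda_j(w-w_j)$. For $x\in G_j$ we have $|y-w_j\cdot x|\le2$. Hence, for $a=\pm1$,

$$
\mathbb P(\text{candidate},\ \sigma=a\mid x)=\tfrac12e^{-2\lambda_j}\,e^{a\,u\cdot x}\ \mathbb E\big[e^{a\lambda_j(y-\mu(x))}\mid x\big].
$$

By symmetry, the last expectation equals $\mathbb E[\cosh(\lambda_j(y-\mu(x)))\mid x]\ge1$ for both signs. This has two consequences.

First, given the inputs, the candidate set and the thresholds, the signs of the candidates are independent, with means $\tanh(u\cdot x_i)$.

Second, a point of $G_j$ is a candidate with probability at least $e^{-2\lambda_j}\ge e^{-L/2}$. Since $n+1\ge m/(2L)$ and $m=ke^{L-1}$, Theorem 2(c) gives

$$
\mathbb E\big[\min\{1,q_j(x)\}\,1_{x\in G_j,\ q_j(x)>4\theta}\big]\le\kappa:=\frac dk\,4eLe^{-L/2}.\tag{12}
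$$

This bound also holds for $j=0$.

**Step 2: one update.** For $x$ in the span of the candidates,

$$
\lambda_j(w_{j+1}-w)\cdot x=x^\top V_j^{-1}\sum_{i\in T_j}(\xi_i+b_i)x_i.
$$

For $j\ge1$, the terms are $\xi_i=\sigma_i-\tanh(u\cdot x_i)$ and $b_i=\tanh(u\cdot x_i)-u\cdot x_i$. For $j=0$, they are $\xi_i=y_i-\mu(x_i)$ and $b_i=0$.

Under the conditioning of Step 1, the $\xi_i$ are independent and centered, and each lies in an interval of length two. Also $\sum_i b_i^2\le1$, because $|\tanh t-t|\le|t|^3$ and $|T_j|\le k$.

Let $\zeta=V_j^{-1/2}\sum_i\xi_ix_i$. Since $\sum_i(x^\top V_j^{-1}x_i)^2=x^\top V_j^{-1}x\le q_j(x)$, we obtain

$$
\lambda_j^2\,\mathbb E_\xi\big[((w_{j+1}-w)\cdot x)^2\big]\le2q_j(x),\qquad
\lambda_j|(w_{j+1}-w)\cdot x|\le\sqrt{q_j(x)}\,(\|\zeta\|+1).\tag{13}
$$

For a standard Gaussian vector $g$, Hoeffding's lemma gives

$$
\mathbb Ee^{\|\zeta\|^2/4}=\mathbb Ee^{g\cdot\zeta/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}\le2^{d/2}.
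$$

Thus $\|\zeta\|^2\le2d+4\log(kL^3)$, except with probability $1/(kL^3)$. In that case, for $j<J$ and $x\in G_{j+1}$,

$$
q_j(x)(\|\zeta\|+1)^2=O\Big(\frac{(d\log(eL))^2\log k}{k}\Big)=O(k^{-1/2}\log k),
$$

which is at most $k^{-2/5}$ for large $k$. Since $\lambda_{j+1}\le k^{1/30}\lambda_j$ and $\frac15-\frac1{30}=\frac16$, the second bound in (13) gives $\mathcal I_{j+1}$. All of $\mathcal I_1,\dots,\mathcal I_J$ therefore hold, except with probability at most $J/(kL^3)\le1/(kL^2)$.

**Step 3: the error.** The squared error is at most $4$ almost surely. Its expectation is bounded by the sum of four terms.

- The failure of some $\mathcal I_j$ contributes at most $4/(kL^2)$.
- Inputs outside $G_1$ contribute at most $4\kappa$, by (12) and (13) with $j=0$.
- For $1\le j<J$, the event that $\mathcal I_j$ holds and $x\in G_j\setminus G_{j+1}$ has probability at most $\kappa/(4\theta)$, by (12). Together these events contribute $O(Le^{-L/2})$. They arise only if $J\ge2$, in which case (11) makes this $O(1/(kL^2))$.
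- On $\mathcal I_J$, the conditional mean squared error at $x\in G_J$ is at most $2\lambda_J^{-2}\min\{1,q_J(x)\}$. By (12), this contributes at most $32L^{-2}(16d/k+\kappa)$.

Since $\kappa=O(d/(kL^2))$, the total is $O(d/(kL^2))$. ∎

### B.4 Proof of Theorem 6

Let $x$ be uniform on $\{e_1,\dots,e_d\}$, and let $w\in[-\frac12,\frac12]^d$. Put $\lambda=4L$. Let $y-w\cdot x$ be independent of $x$, with density

$$
f(u)=Z^{-1}\sinh^2\!\big(\lambda(\tfrac12-|u|)\big)\,1_{|u|\le1/2}.
$$

These distributions belong to $\mathcal P$. Using $\sinh(\lambda)/\lambda\ge\cosh(\lambda/2)$ and $L\ge1$,

$$
Z=\frac12\Big(\frac{\sinh\lambda}\lambda-1\Big)\ge\sinh^2L\ge e^{L-1}=\frac mk .
$$

The score $s_w$ of one observation has mean zero. It satisfies $\|s_w\|^2=4\lambda^2+r$, where

$$
r=\frac{4\lambda^2}{\sinh^2(\lambda(\frac12-|y-w\cdot x|))},\qquad\mathbb Er=\frac{4\lambda^2}Z\le\frac{4\lambda^2k}m.
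$$

With $b=4\lambda^2$, the factor $2(b\,\mathbb E|T|+m\,\mathbb Er)$ in Theorem 1 is thus at most $I=256kL^2$.

We now follow the van Trees argument (Gill and Levit, 1995). Give $w$ the prior density $\varphi(w)=\prod_j2\cos^2(\pi w_j)$, for which $\mathbb E\|\nabla\log\varphi\|^2=4\pi^2d$. Let $\hat w_j$ be $h(e_j)$ clipped to $[-1,1]$. The joint density of $w$ and the sample is Lipschitz in $w$ and vanishes on the boundary of the cube. Integration by parts therefore gives

$$
d=\mathbb E\Big[(\hat w-w)\cdot\Big(\sum_is_w(z_i)+\nabla\log\varphi(w)\Big)\Big].
$$

Apply Theorem 1 for each $w$, with $\Psi=\hat w-w$, and then the Cauchy–Schwarz inequality. This yields $d\le(\mathbb E\|\hat w-w\|^2)^{1/2}(\sqrt I+2\pi\sqrt d)$. The expected estimation error is therefore at least

$$
\frac1d\,\mathbb E\|\hat w-w\|^2\ge\frac d{2I+80d}.\tag{14}
$$

For $k\ge d$, the right-hand side is at least $d/(600kL^2)$. ∎

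## C Proof of Theorem 8

**(a)** Repeat Appendix B.4 with labels $y\in\{-1,1\}$ of conditional mean $w\cdot x$. The score is $yx/(1+y\,w\cdot x)$, whose squared norm is at most $4$. Thus (14) holds with $I=8k$, which gives the bound $d/(96k)$.

**(b)** Under $\mathcal D_0$, let $x$ be uniform on the $2k$ points, and let $y$ be an independent uniform sign. For one of these points, say $v$, the expected number of support vectors with input $v$ is at most $1/2$.

Replace every occurrence of $(v,-1)$ in the sample with $(v,1)$. The result is a sample from a symmetric distribution $\mathcal D_1$ whose conditional mean is the indicator of $v$.

By (2) and the definition of a support vector algorithm, the output is unchanged if $W_i$ contains both $(v,-1)$ and $(v,1)$ at every modified index $i$. Since $W_i$ is independent of $z_i$, this condition fails with probability at most

$$
\sum_i\frac1{4k}\,\mathbb E\big[1_{(v,-1)\notin W_i}+1_{(v,1)\notin W_i}\big]=\sum_i\mathbb P(i\in T,\ x_i=v)\le\frac12 .
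$$

When the outputs agree, the two squared errors at $v$ sum to $h(v)^2+(h(v)-1)^2\ge1/2$. The point $v$ has mass $1/(2k)$, so the expected errors under $\mathcal D_0$ and $\mathcal D_1$ sum to at least $1/(8k)$. One of them is therefore at least $1/(16k)$. ∎
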